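\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{oss}[thm]{Remark}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\title{Global exact controllability to the ground state line in uniform time for a class of parabolic equations via bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation
\[
u'(t)+Au(t)+p(t)Bu(t)=0
\]
in a Hilbert space, with a scalar control $p$. The operator $A$ is self-adjoint and accretive, with compact resolvent, and its eigenvalues $\lambda_k$ satisfy a gap condition. The operator $B$ is symmetric, possibly of the same order as $A$, and couples the ground state to every eigenfunction with a subexponential lower bound.

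We prove that every nonzero initial state can be steered exactly to a nonzero multiple of the ground state, with $|p|\le\eps$, in a time that does not depend on the state. The least such time is $\frac{2}{\lambda_2-\lambda_1}\log\frac1\eps+O(1)$ as $\eps\to0$. If $B$ is also bounded and positive definite, and large controls are allowed, the ground state solution itself is reached in a uniform time from all nonzero states of a closed half-space. An example shows that, in general, these times cannot be made arbitrarily small. Under further coupling conditions, the first result extends to the $j$-th eigenfunction, for data orthogonal to the preceding ones.
\end{abstract}

\section{Introduction}
Let $X$ be a real separable Hilbert space of infinite dimension. We are concerned with the system
\begin{equation}\label{u}
\begin{cases}
u'(t)+Au(t)+p(t)Bu(t)=0,& t>0,\\
u(0)=u_0,
\end{cases}
\end{equation}
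where the control $p$ is a real function of time and
\begin{equation}\label{ipA}
A:D(A)\subset X\to X\ \text{ is self-adjoint and accretive, with compact resolvent.}
\end{equation}
Let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$, and let $\{\varphi_k\}_{k\ge1}$ be a corresponding orthonormal basis of eigenfunctions. The functions $\psi_j(t)=e^{-\lambda_jt}\varphi_j$ are the eigensolutions, and $\psi_1$ is the ground state solution.

Alabau-Boussouira, Cannarsa and Urbani \cite[Theorem 1.1]{acu1} proved that, for each $T>0$, all states in a small ball around $\varphi_1$ can be steered to $\psi_1$ in time $T$. They assume that $B$ is bounded, that $\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\ge\alpha>0$, and that the coefficients $\la B\varphi_1,\varphi_k\ra$ are nonzero and decay at most polynomially. By waiting for the free flow to approach the line $\RR\varphi_1$, they also steer each $u_0\notin\varphi_1^\perp$ to a multiple of $\psi_1$. Their time is of order $\log(\|u_0\|/|\la u_0,\varphi_1\ra|)$. It blows up near the hyperplane $\varphi_1^\perp$, and data on this hyperplane are excluded. The same two restrictions are present in the later papers \cite{acu2,acu3}.

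We show that both restrictions can be removed when $B$ is symmetric, as it is in all the applications of \cite{acu1}. There is a single time that works for all nonzero data, even if the control is required to be small.

Let $V=D(A^{1/2})$, so that $V\subset X\subset V'$, and write $\la\cdot,\cdot\ra$ also for the duality pairing. We allow $B\in\mathcal L(V,V')$. Then \eqref{u} is well posed as soon as $\|p\|_\infty$ is small (Lemma \ref{wp}). We assume that, for some $a\in(0,1)$ and $\alpha,b,q>0$,
\begin{align}
\lambda_{k+1}^a-\lambda_k^a&\ge\alpha&&\forall\,k\ge1,\label{gap}\\
|\la B\varphi_1,\varphi_k\ra|&\ge b\,e^{-q\lambda_k^a}&&\forall\,k\ge1.\label{ipB}
\end{align}
The hypotheses of \cite[Theorem 1.1]{acu1} imply these conditions with $a=1/2$. For the global result we also need the transposed condition
\begin{equation}\label{ipBt}
|\la B\varphi_k,\varphi_1\ra|\ge b\,e^{-q\lambda_k^a}\qquad\forall\,k\ge1,
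\end{equation}
which coincides with \eqref{ipB} if $B$ is symmetric.

\begin{thm}\label{teo1}
Let $A$ satisfy \eqref{ipA} and \eqref{gap}, and let $B\in\mathcal L(V,V')$ satisfy \eqref{ipB}. There are $\eps_0,C>0$ such that the following holds for $0<\eps\le\eps_0$.
\begin{itemize}
\item[(i)] For every $T>0$ there are $R_T,M_T>0$ such that, if $\|u_0-\varphi_1\|\le R_T$, some control with $\|p\|_\infty\le M_T\|u_0-\varphi_1\|$ gives $u(T)=\psi_1(T)$.
\item[(ii)] Suppose that $B$ is symmetric or, more generally, that \eqref{ipBt} holds. Let
\[
T\ge\frac{2}{\lambda_2-\lambda_1}\log\frac1\eps+C.
\]
Then, for every $u_0\in X\setminus\{0\}$, there are a control with $\|p\|_\infty\le\eps$ and a number $c\neq0$ such that
\[
u(T)=c\,\psi_1(T).
\]
If $\la u_0,\varphi_1\ra\ge0$, one can have $c>0$, and one can have $c=1$ at a later time, which depends on $u_0$ and $\eps$.
\item[(iii)] If a control with $\|p\|_\infty\le\eps$ steers $\varphi_2$ to a point of $\RR\varphi_1$ in time $T$, then
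\[
T\ge\frac{2}{\lambda_2-\lambda_1}\log\frac1\eps-C.
\]
\end{itemize}
\end{thm}

Part (i) is the local theorem of \cite{acu1} under weaker hypotheses. The main point is (ii), whose time is optimal up to an additive constant by (iii). Some condition like \eqref{ipBt} is needed in (ii): an operator of the form $Bx=\la x,\varphi_1\ra w$ can satisfy \eqref{ipB}, but then no solution leaves $\varphi_1^\perp$.

The factor $c$ cannot be prescribed if both the time and the size of the control are fixed, since $\|u(T)\|$ is then bounded by a multiple of $\|u_0\|$. Our second result uses large controls to remove this factor. In it, the small ball of \cite[Theorem 1.1]{acu1} is replaced by a half-space.

\begin{thm}\label{teo2}
Let $A$ satisfy \eqref{ipA} and \eqref{gap}, and let $B\in\mathcal L(X)$ be symmetric and satisfy \eqref{ipB}. There is $T_*>0$ such that, for every $u_0\neq0$ with $\la u_0,\varphi_1\ra\ge0$, some $p\in L^\infty(0,T)$ gives $u(T)=\psi_1(T)$, where
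\[
T=\begin{cases}
T_*&\text{if }\la Bx,x\ra>0\text{ for all }x\ne0,\\
T_*(1+\log^+\|u_0\|)&\text{otherwise.}
\end{cases}
\]
\end{thm}

Proposition \ref{sharp} shows that the logarithm cannot be omitted for semidefinite $B$. It also gives a heat equation with positive definite $B$ for which the line $\RR\varphi_1$ cannot be reached from all data in small time, whatever the size of the control.

We turn to the other eigensolutions, for which the results of \cite{acu2} are local. Set
\[
X_j=\{x\in X:\ \la x,\varphi_i\ra=0\ \text{ for all } i<j\},\qquad X_1=X.
\]

\begin{thm}\label{teo3}
Let $j\ge1$, let $A$ satisfy \eqref{ipA} and \eqref{gap}, and let $B\in\mathcal L(V,V')$ satisfy
\begin{align}
|\la B\varphi_j,\varphi_k\ra|&\ge b\,e^{-q\lambda_k^a}&&\text{for all }k\ge1,\label{Bj}\\
|\la B\varphi_k,\varphi_i\ra|&\ge b\,e^{-q\lambda_k^a}&&\text{whenever }i\le j\le k.\label{Bjt}
\end{align}
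Then the conclusions (i)--(iii) of Theorem \ref{teo1} hold with $\varphi_1$, $\psi_1$, $\varphi_2$, $\lambda_2-\lambda_1$ replaced by $\varphi_j$, $\psi_j$, $\varphi_{j+1}$, $\lambda_{j+1}-\lambda_j$, and with $u_0\in X_j\setminus\{0\}$ in (ii).
\end{thm}

Under these assumptions, a state can therefore be steered to a nonzero multiple of $\psi_j$ if and only if it can be steered into $X_j\setminus\{0\}$. The latter problem involves only $j-1$ scalar equations.

The proof of (ii) rests on an alternative. Suppose that $\theta=\la u,\varphi_1\ra/\|u\|$ is positive and very small, and consider a time interval whose length is a negative power of $\log(1/\theta)$. Either the free flow reduces $\|u\|$ by a power of $\theta$, or enough of the state survives for a small control to transfer part of it to the ground state. In both cases the new value of $\theta$ is at least of order $\theta^{11/12}$. When this step is repeated, the lengths of the intervals form a geometric progression, whose sum is bounded independently of the initial value of $\theta$.

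We close with some related work. Ball, Marsden and Slemrod \cite{bms} showed that, for bounded $B$, the attainable set of \eqref{u} has dense complement. This is why one aims at particular trajectories. A local result for a Neumann heat equation is contained in Beauchard and Marbach \cite{bm}, and time-iteration proofs of such results are presented by Marbach \cite{mar}. Operators $B\in\mathcal L(V,X)$ are treated in \cite{acu3}. In \cite{acu2}, the spectral assumptions are replaced by a bound on the cost of null controllability of the linearized system. Cannarsa, Duca and Urbani \cite{cdu} and Buffe and Duca \cite{bd} work under weaker gap conditions. For bounded symmetric $B$, Theorems \ref{teo1} and \ref{teo2} also hold under a cost bound of this kind (Proposition \ref{cost}).

As for global results, Duca, Pozzoli and Urbani \cite{dpu} reach the ground state of a heat equation on the circle in any time, from positive $H^3$ data, by means of five scalar controls of unrestricted size. For the Schr\"odinger equation, the ground state is approached through Lyapunov functions in \cite{bn}, and such arguments are combined with local results in \cite{mn} to get global exact controllability in large time. We share with these works the scheme of a global approach followed by a local correction. To our knowledge, neither the uniform time nor its asymptotics has been obtained for \eqref{u} before.

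Section 2 contains the estimates on the linearized system. Theorems \ref{teo1} and \ref{teo3} are proved together in Section 3, and Theorem \ref{teo2} in Section 4. Examples and counterexamples are given in Section 5.

\section{Preliminaries}
We assume \eqref{ipA}, fix $j\ge1$, and put
\[
A_j=A-\lambda_jI,\qquad S(t)=e^{-tA_j},\qquad\omega_k=\lambda_k-\lambda_j,\qquad\gamma=\omega_{j+1},\qquad E_j=\operatorname{span}\{\varphi_1,\dots,\varphi_j\}.
\]
Then $S(t)\varphi_j=\varphi_j$, and $S(t)$ is a contraction of $X_j$. The function $v=e^{\lambda_jt}u$ solves
\begin{equation}\label{v}
v'+A_jv+p(t)Bv=0,
\end{equation}
and $u(T)=c\psi_j(T)$ means $v(T)=c\varphi_j$. Until the end of Section 4 we work with \eqref{v}. The points of $\RR\varphi_j$ are equilibria for $p=0$, so a control that reaches one of them can be extended by zero. The letter $C$ denotes constants that depend only on $A$, $B$, $j$ and the constants in the hypotheses.

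For $0<\tau\le1$, let $Z=C([0,\tau];X)\cap L^2(0,\tau;V)$. The standard energy estimate for $y'+A_jy=f$ reads
\begin{equation}\label{energy}
\|y\|_Z\le C\big(\|y(0)\|+\|f\|_{L^2(0,\tau;V')}\big).
\end{equation}
We write $U_p(t)x$ for the solution of \eqref{v} with $v(0)=x$, and we set
\[
L_\tau(p)x=\int_0^\tau p(t)S(\tau-t)BS(t)x\,dt .
\]

\begin{lem}\label{wp}
There is $\eps_0\in(0,1]$ such that, for $\tau\le1$, $\|p\|_\infty\le\eps_0$ and $x\in X$, the solution $U_p(\cdot)x$ exists and is unique in $Z$. It depends continuously on $(p,x)\in L^\infty(0,\tau)\times X$, and
\begin{align}
\|U_p(\tau)x-S(\tau)x\|&\le C\|p\|_\infty\|x\|,\label{first}\\
\|U_p(\tau)x-S(\tau)x+L_\tau(p)x\|&\le C\|p\|^2_\infty\|x\|.\label{second}
\end{align}
If $B\in\mathcal L(X)$, one can replace $\|p\|_\infty$ by $\|p\|_{L^2}$ on the right-hand sides.
\end{lem}
\begin{proof}
By \eqref{energy}, the operator $v\mapsto\int_0^tS(t-s)p(s)Bv(s)\,ds$ has norm at most $C\|p\|_\infty$ on $Z$. Its norm is at most $C\|p\|_{L^2}$ if $B\in\mathcal L(X)$. Choose $\eps_0$ with $C\eps_0\le1/2$ and solve Duhamel's equation by a Neumann series. The two estimates bound the remainders after one and two terms.
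\end{proof}

If $B\in\mathcal L(X)$, equation \eqref{v} is well posed for every $p\in L^2$, without any smallness \cite{bms}.

The next lemma is a classical consequence of Lagrange interpolation.

\begin{lem}\label{exp}
Let $\Lambda\ge1$ and $0<d\le1$. Let $\sigma_1,\dots,\sigma_n\in[-\Lambda,\Lambda]$ have mutual distances at least $d$. If $f(t)=\sum_{l=1}^nc_le^{-\sigma_lt}$, then
\[
\max_l|c_l|\le(11\Lambda/d)^n\int_0^{n/\Lambda}|f(t)|\,dt.
\]
\end{lem}
\begin{proof}
The points $\xi_l=e^{-\sigma_l/\Lambda}$ lie in $[1/e,e]$ and have mutual distances at least $d/(e\Lambda)$. Fix $l$ and write
\[
\prod_{r\ne l}\frac{\xi-\xi_r}{\xi_l-\xi_r}=\sum_{s=0}^{n-1}Q_s\xi^s .
\]
Since $e(1+e)<11$, we have $|Q_s|\le(11\Lambda/d)^{n-1}$. Moreover, $c_le^{-\sigma_lt}=\sum_sQ_sf(t+s/\Lambda)$. Take absolute values and integrate over $(0,1/\Lambda)$, where $e^{-\sigma_lt}\ge1/e$.
\end{proof}

We deduce two estimates with small remainders. The splitting into low and high frequencies is that of Lebeau and Robbiano \cite{lr}. Observability inequalities with a remainder are used in a similar way by Miller \cite{mil}.

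\begin{prop}\label{lin}
Assume \eqref{gap}. There is $\kappa>0$ such that the following holds for all sufficiently large $K$, with
\[
\tau=\tau(K):=4(\log K)^{-\kappa}\le1 .
\]
\begin{itemize}
\item[(a)] Under \eqref{Bj}, for every $y\in X$ there is $p\in L^\infty(0,\tau)$ with
\begin{equation}\label{C}
\|p\|_\infty\le K\|y\|,\qquad\|S(\tau)y-L_\tau(p)\varphi_j\|\le K^{-1}\|y\|.
\end{equation}
\item[(b)] Under \eqref{Bjt}, for all $x\in X_j$ and $\eta\in E_j$,
\begin{equation}\label{O}
\|\eta\|\,\|S(\tau)x\|\le K\int_0^\tau|\la BS(t)x,S(\tau-t)\eta\ra|\,dt+K^{-1}\|\eta\|\,\|x\|.
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
By \eqref{gap}, the eigenvalues are simple, $\lambda_k^a\ge\alpha(k-1)$, and $\lambda_{k+1}-\lambda_k\ge\frac\alpha a\lambda_k^{1-a}\to\infty$. Choose $k_0\ge j$ such that $\lambda_{k+1}-\lambda_k\ge\lambda_j+1$ for $k\ge k_0$. Consider the numbers $\lambda_k-\lambda_i$ with $k\ge1$ and $i\le j$. Their distinct values have mutual distances at least some $d\in(0,1]$. Moreover, a value with $k>k_0$ comes from only one pair $(k,i)$.

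Fix $\beta\in(a,1)$ and set
\[
\kappa=\frac{1-\beta}\beta,\qquad\Lambda=(\log K)^{1/\beta},\qquad h=\frac\tau4=\Lambda^{\beta-1},
\]
so that $e^{\Lambda h}=K$. Let $N\le C\Lambda^a$ be the number of eigenvalues in $[0,\Lambda]$, and let $\Pi$ be the orthogonal projection onto the first $N$ eigenfunctions. For large $K$ we have $N>k_0$ and
\begin{equation}\label{hf}
\|S(3h)(I-\Pi)\|\le CK^{-3},\qquad Nb^{-1}e^{q\Lambda^a}\le K^{1/3}.
\end{equation}
We also have $jN/\Lambda\le h$ and $(11\Lambda/d)^{jN}\le K^{1/3}$. Let $\Sigma=\{\lambda_k-\lambda_i:k\le N,\ i\le j\}\subset[-\Lambda,\Lambda]$. Lemma \ref{exp} gives, for either choice of the sign,
\begin{equation}\label{coef}
\max_{\sigma\in\Sigma}|c_\sigma|\le K^{1/3}\int_0^h\Big|\sum_{\sigma\in\Sigma}c_\sigma e^{\pm\sigma t}\Big|\,dt .
\end{equation}

\emph{Proof of (a).} By \eqref{coef} and the Hahn--Banach theorem, there are $g_k\in L^\infty(0,h)$ with $\|g_k\|_\infty\le K^{1/3}$ and $\int_0^hg_k(t)e^{\omega_lt}dt=\delta_{kl}$ for $k,l\le N$. Define
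\[
p=\sum_{k\le N}\frac{\la y,\varphi_k\ra}{\la B\varphi_j,\varphi_k\ra}\,g_k\ \text{ on }(0,h),\qquad p=0\ \text{ on }(h,\tau).
\]
Then $\|p\|_\infty\le K\|y\|$ by \eqref{Bj} and \eqref{hf}. The vector $z=S(h)y-L_h(p)\varphi_j$ satisfies $\Pi z=0$, and $\|z\|\le CK\|y\|$ by \eqref{energy}. Hence $S(\tau)y-L_\tau(p)\varphi_j=S(3h)z$ has norm at most $CK^{-2}\|y\|$.

\emph{Proof of (b).} Write $z=S(3h)\Pi x=\sum_{k=j}^Nz_k\varphi_k$ and $\zeta=S(h)\eta=\sum_{i=1}^j\zeta_i\varphi_i$. Note that $\|\zeta\|\ge\|\eta\|$. Consider
\[
f(t)=\la BS(t)z,S(h-t)\eta\ra=\sum_{i=1}^j\sum_{k=j}^N\zeta_iz_k\la B\varphi_k,\varphi_i\ra e^{-(\lambda_k-\lambda_i)t}.
\]
Collect the terms with equal exponents, and let $M$ be the largest modulus of the resulting coefficients. The terms with $k>k_0$ are not combined with any other, so
\[
\|\zeta\|\,|z_k|\le\sqrt j\,b^{-1}e^{q\Lambda^a}M\qquad(k_0<k\le N).
\]
The other coefficients are given by a fixed bilinear map of $\zeta$ and $z'=(z_j,\dots,z_{k_0})$. This map does not vanish if $\zeta\ne0$ and $z'\neq0$. Indeed, take the largest $i$ with $\zeta_i\ne0$ and the smallest $k$ with $z_k\ne0$. The corresponding term is nonzero by \eqref{Bjt}, and $\lambda_k-\lambda_i$ is strictly smaller than for any other nonzero term. By compactness of the unit spheres in finite dimension, $\|\zeta\|\,|z'|\le CM$. Together with \eqref{hf} and \eqref{coef}, these bounds give
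\[
\|\eta\|\,\|z\|\le CK^{1/3}M\le K\|f\|_{L^1(0,h)}.
\]
Next, apply \eqref{energy} to the free solution that starts from $S(3h)(I-\Pi)x$. Since $\|S(t)\eta\|_V\le C\|\eta\|$ for $0\le t\le1$, we get
\[
\|f\|_{L^1(0,h)}\le\int_{3h}^{\tau}|\la BS(t)x,S(\tau-t)\eta\ra|\,dt+CK^{-3}\|\eta\|\,\|x\|.
\]
Finally, $\|S(\tau)x\|\le\|S(3h)x\|\le\|z\|+CK^{-3}\|x\|$. The last three inequalities imply \eqref{O} for large $K$.
\end{proof}

Sections 3 and 4 use the spectral hypotheses only through \eqref{C}, \eqref{O}, and the facts that $\gamma>0$ and $\la B\varphi_j,\varphi_j\ra\ne0$. This gives the following variant. For $m=1$, its cost assumption is that of \cite[Theorem 1.1]{acu2}.

\begin{prop}\label{cost}
Let $A$ satisfy \eqref{ipA} and let $B\in\mathcal L(X)$ be symmetric. Suppose that there are $\nu,m>0$ such that, for all small $h>0$, the system $y'+Ay+pB\varphi_1=0$ can be steered from any $y_0$ to zero in time $h$ with $\|p\|_{L^2}\le e^{\nu/h^m}\|y_0\|$. Then the conclusions of Theorems \ref{teo1} and \ref{teo2} hold without assuming \eqref{gap} and \eqref{ipB}.
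\end{prop}
\begin{proof}
Take $j=1$, $\kappa=1/(2m)$ and $h=\tau/2$. Put $\rho_k=h^{-1}\int_0^he^{\omega_kt}dt\ge1$. Given $y\in X$, take a null control for the datum $\sum_k\rho_k^{-1}\la y,\varphi_k\ra\varphi_k$ and multiply it by $e^{\lambda_1t}$. We obtain $g$, supported in $[0,h]$, with
\[
\la B\varphi_1,\varphi_k\ra\int_0^hg(t)e^{\omega_kt}dt=\rho_k^{-1}\la y,\varphi_k\ra\quad\forall\,k,\qquad\|g\|_{L^2}\le Ce^{\nu/h^m}\|y\|.
\]
The convolution $p=h^{-1}g*\mathbf 1_{(0,h)}$ satisfies $L_\tau(p)\varphi_1=S(\tau)y$. For large $K$, also $\|p\|_\infty\le h^{-1/2}\|g\|_{L^2}\le K\|y\|$. This proves \eqref{C}. Choosing $y=S(\tau)x$ and using the symmetry of $B$, we find
\[
\|S(\tau)x\|^2=\la L_\tau(p)\varphi_1,x\ra\le K\|S(\tau)x\|\int_0^\tau|\la BS(t)x,\varphi_1\ra|\,dt .
\]
This proves \eqref{O}. It also shows that no eigenvector of $A$ is orthogonal to $B\varphi_1$. Hence $\gamma>0$ and $\la B\varphi_1,\varphi_1\ra\neq0$.
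\end{proof}

\section{Proof of Theorems \ref{teo1} and \ref{teo3}}
We assume \eqref{gap} and \eqref{Bj}. Condition \eqref{Bjt} is used only for part (ii). For $j=1$, conditions \eqref{Bj} and \eqref{Bjt} are \eqref{ipB} and \eqref{ipBt}. We shall use the identity
\begin{equation}\label{sum}
\sum_{n\ge0}\tau(K^{r^n})=\frac{\tau(K)}{1-r^{-\kappa}}\qquad(r>1),
\end{equation}
whose right-hand side tends to zero as $K\to\infty$.

We begin with the local statement. Its proof adapts the iteration of \cite{acu1}.

\begin{prop}\label{local}
For every $T>0$ there are $R_T,M_T>0$ such that, if $\|y_0\|\le R_T$, the state $\varphi_j+y_0$ can be steered to $\varphi_j$ in time $T$ with $\|p\|_\infty\le M_T\|y_0\|\le\eps_0$.
\end{prop}
\begin{proof}
Let $K_n=K^{(9/8)^n}$, with $K$ large and such that $\sum_{n\ge0}\tau(K_n)\le T$. Put $R_T=K^{-4}$, $M_T=K$ and $\delta=K^4\|y_0\|\le1$. We construct successive states $\varphi_j+y_n$ with $\|y_n\|\le\delta K_n^{-4}$.

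Given $y_n$, let $p_n$ be the control in \eqref{C} for $y_n$ and $K_n$. Then
\[
\|p_n\|_\infty\le\delta K_n^{-3}\le K\|y_0\|\le K^{-3}\le\eps_0 .
\]
Define $y_{n+1}=U_{p_n}(\tau(K_n))(\varphi_j+y_n)-\varphi_j$. We apply \eqref{second} to $\varphi_j$ and \eqref{first} to $y_n$. With \eqref{C}, this gives
\[
\|y_{n+1}\|\le K_n^{-1}\|y_n\|+CK_n^2\|y_n\|^2\le\delta(K_n^{-5}+CK_n^{-6})\le\delta K_n^{-9/2}=\delta K_{n+1}^{-4}.
\]
Concatenate the controls $p_n$. The corresponding solution is continuous in $X$, so it equals $\varphi_j$ at time $\sum_n\tau(K_n)$.
\end{proof}

For $x\ne0$ we define
\[
\theta(x)=\frac{\la x,\varphi_j\ra}{\|x\|}.
\]
The first part of the next lemma is the waiting argument of \cite[Section 4]{acu1}.

\begin{lem}\label{wait}
Let $0<\eps\le\eps_0$. With controls such that $\|p\|_\infty\le\eps$, one can steer
\begin{itemize}
\item[(a)] any $x\in X_j\setminus\{0\}$ with $\theta(x)>0$ to $\la x,\varphi_j\ra\varphi_j$, in time $\gamma^{-1}\log\frac1{\eps\theta(x)}+C$;
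\item[(b)] any $c\varphi_j$ with $c>0$ to $\varphi_j$, in time $1+C\eps^{-1}|\log c|$.
\end{itemize}
\end{lem}
\begin{proof}
Let $r=\min\{1,R_1,1/M_1\}$. By Proposition \ref{local} and linearity in the state, $c(\varphi_j+y)$ can be steered to $c\varphi_j$ in unit time with $\|p\|_\infty\le\eps$, whenever $\|y\|\le r\eps$.

For (a), write $x=\la x,\varphi_j\ra(\varphi_j+z)$. Then $z\in X_{j+1}$ and $\|S(t)z\|\le e^{-\gamma t}/\theta(x)$. Take $p=0$ until this bound equals $r\eps$, and then use the above control. For (b), note that in each unit of time the coefficient of $\varphi_j$ can be divided by any number in $[(1+r\eps)^{-1},1+r\eps]$.
\end{proof}

We now come to the main step.

\begin{lem}\label{step}
Assume \eqref{Bjt}. There is $K_*$ with the following property. Let $K\ge K_*$, $\tau=\tau(K)$ and $0<\eps\le\eps_0$. Let $x\in X_j\setminus\{0\}$ satisfy $\theta(x)\ge0$ and at least one of the inequalities
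\begin{equation}\label{alt}
\theta(x)\ge\eps K^{-6},\qquad\|S(\tau)x\|\ge2K^{-1}\|x\|.
\end{equation}
Then there is a control with $\|p\|_\infty\le\eps$ such that $x^+=U_p(\tau)x$ satisfies
\[
x^+\in X_j\setminus\{0\},\qquad\theta(x^+)\ge\eps K^{-11/2}.
\]
\end{lem}
\begin{proof}
We may suppose that $\|x\|=1$. Taking $K_*\ge4$, it suffices to obtain $\theta(x^+)\ge\frac12\eps K^{-5}$.

\smallskip\noindent\textbf{First case: $\|S(\tau)x\|<2/K$.} The first inequality in \eqref{alt} holds. Take $p=0$. The free flow preserves $X_j$ and the coefficient of $\varphi_j$. Thus $\theta(x^+)\ge\frac K2\theta(x)\ge\frac12\eps K^{-5}$.

\smallskip\noindent\textbf{Second case: $\|S(\tau)x\|\ge2/K$.} Let $P$ be the orthogonal projection onto $E_j$. The set
\[
D=\{PL_\tau(p)x:\ \|p\|_\infty\le1\}\subset E_j
\]
is convex. It is compact because $p\mapsto PL_\tau(p)x$ is weak-$*$ continuous. By \eqref{O}, for every $\eta\in E_j$,
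\[
\sup_{w\in D}\la w,\eta\ra=\int_0^\tau|\la BS(t)x,S(\tau-t)\eta\ra|\,dt\ge K^{-2}\|\eta\|.
\]
Hence $D$ contains the closed ball of $E_j$ with center $0$ and radius $K^{-2}$. By choosing preimages of $\varphi_1,\dots,\varphi_j$, we obtain a linear map $J:E_j\to L^\infty(0,\tau)$ such that
\[
PL_\tau(J\eta)x=-\eta,\qquad\|J\eta\|_\infty\le\sqrt j\,K^2\|\eta\|.
\]

Put $s=\eps K^{-5}$. For $\|\eta\|\le2s$ and large $K$, we have $\|J\eta\|_\infty\le2\sqrt j\,\eps K^{-3}\le\eps$. Since $PS(\tau)x=\theta(x)\varphi_j$, Lemma \ref{wp} gives
\[
PU_{J\eta}(\tau)x=\theta(x)\varphi_j+\eta+G(\eta),
\]
where $G$ is continuous and
\[
\|G(\eta)\|\le CK^4s^2\le CK^{-1}s\le s .
\]
By Brouwer's theorem, $\eta\mapsto s\varphi_j-G(\eta)$ has a fixed point in the ball $\|\eta\|\le2s$. For the corresponding control $p=J\eta$,
\[
Px^+=(\theta(x)+s)\varphi_j .
\]
Thus $x^+\in X_j$ and $\la x^+,\varphi_j\ra\ge s$. Moreover, $\|x^+\|\le1+CK^{-3}\le2$ by \eqref{first}. Therefore $\theta(x^+)\ge s/2$. None of the conditions imposed on $K$ depends on $x$ or $\eps$.
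\end{proof}

Iterating this lemma, we bring all data into one cone, in a time as short as we wish.

\begin{prop}\label{cone}
Assume \eqref{Bjt}. For every $T>0$ there is $\theta_T>0$ with the following property. If $0<\eps\le\eps_0$, $x\in X_j\setminus\{0\}$ and $\theta(x)\ge0$, then some control with $\|p\|_\infty\le\eps$ gives
\[
U_p(T)x\in X_j\setminus\{0\},\qquad\theta(U_p(T)x)\ge\eps\theta_T .
\]
\end{prop}
\begin{proof}
Let $K_n=K^{(12/11)^n}$, so that $K_n^{-11/2}=K_{n-1}^{-6}$. By \eqref{sum}, we can fix $K\ge K_*$, independent of $x$ and $\eps$, such that $\sum_n\tau(K_n)\le T$.

As $n\to\infty$, we have $\|S(\tau(K_n))x\|\to\|x\|$. Hence there is $n\ge1$, depending on $x$, for which the second inequality in \eqref{alt} holds with $K_n$. Lemma \ref{step} leads to a state in $X_j$ with $\theta\ge\eps K_{n-1}^{-6}$. This is the first inequality in \eqref{alt} for $K_{n-1}$. We can therefore apply the lemma successively with $K_{n-1},\dots,K_1$.

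We arrive at a state in $X_j$ with $\theta\ge\eps K^{-6}$, in a total time at most $T$, whatever the value of $n$. For the remaining time take $p=0$, which preserves $X_j$ and does not decrease $\theta$. Thus $\theta_T=K^{-6}$ works.
\end{proof}

\begin{proof}[Proof of Theorems \ref{teo1} and \ref{teo3}]
Part (i) is Proposition \ref{local}.

\smallskip\noindent\textbf{Part (ii).} After changing the sign of $u_0$ if necessary, we have $\theta(u_0)\ge0$. Apply Proposition \ref{cone} with $T=1$, and then Lemma \ref{wait}(a). We reach $c\varphi_j$, with $c>0$, in time at most
\[
1+\frac1\gamma\log\frac1{\eps^2\theta_1}+C,
\]
which is the required bound. Lemma \ref{wait}(b) then leads from $c\varphi_j$ to $\varphi_j$.

\smallskip\noindent\textbf{Part (iii).} Let $v(0)=\varphi_{j+1}$, $v(T)\in\RR\varphi_j$ and $\|p\|_\infty\le\eps$. Extend $p$ by zero up to $n=\lceil T\rceil$, so that $v(n)\in\RR\varphi_j$. Put
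\[
f=-pBv,\qquad F_l=\|f\|_{L^2(l-1,l;V')},\qquad F=\sum_{l=1}^nF_l .
\]
The function $w=v-e^{-\gamma t}\varphi_{j+1}$ solves $w'+A_jw=f$ with $w(0)=0$.

We claim that $\|w(l)\|\le CF$ for $l=0,\dots,n$. For the projection onto $X_j$, this follows from \eqref{energy} on each unit interval, because $S(1)$ is a contraction of $X_j$. For $k<j$ we have $\omega_k<0$ and $\la w(n),\varphi_k\ra=0$. Therefore
\[
|\la w(l),\varphi_k\ra|=\Big|\int_l^ne^{\omega_k(t-l)}\la f(t),\varphi_k\ra\,dt\Big|\le CF,
\]
and the claim is proved.

By \eqref{energy} again, $\|w\|_{L^2(l-1,l;V)}\le CF$, and so $F_l\le C\eps(e^{-\gamma l}+F)$. On the other hand, $\la v(n),\varphi_{j+1}\ra=0$ gives
\[
1=-\int_0^ne^{\gamma t}\la f(t),\varphi_{j+1}\ra\,dt\le C\sum_{l=1}^ne^{\gamma l}F_l .
\]
Hence, for a constant $C'$ independent of $\eps$, $p$ and $n$,
\[
F\le C'\eps(1+nF),\qquad1\le C'\eps(n+Fe^{\gamma n}).
\]
If $C'\eps n\le1/2$, the first inequality gives $F\le2C'\eps$, and the second gives $e^{\gamma n}\ge(2C'\eps)^{-2}$. Otherwise $n>1/(2C'\eps)$. In both cases $T\ge n-1\ge\frac2\gamma\log\frac1\eps-C$.
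\end{proof}

\section{Proof of Theorem \ref{teo2}}
In this section $j=1$, and $B\in\mathcal L(X)$ is symmetric. We shall fix the final coefficient by the intermediate value theorem. For this we need a version of the above construction in which that coefficient depends continuously on the initial state.

\begin{lem}\label{cont}
There are $T_0,M_0>0$ with the following property. For every compact set $H\subset\{x:\la x,\varphi_1\ra>0\}$, there is a continuous function $\Gamma:H\to\RR$ such that each $x\in H$ can be steered to $\Gamma(x)\varphi_1$ in time $T_0$ by a bounded control, and
\[
\la x,\varphi_1\ra\le\Gamma(x)\le M_0\|x\|.
\]
\end{lem}
\begin{proof}
For large $K$, $\tau=\tau(K)$ and $x\neq0$, define
\[
g(t)=\frac{\la BS(t)x,\varphi_1\ra}{\|x\|},\qquad p=-\frac gK,\qquad\Phi_K(x)=U_p(\tau)x .
\]
We have $\|p\|_\infty\le\|B\|/K\le\eps_0$. The map $\Phi_K$ is continuous and positively homogeneous. For $\|x\|=1$, Lemma \ref{wp} with the $L^2$ norm gives
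\begin{equation}\label{gain}
\begin{split}
\la\Phi_K(x),\varphi_1\ra&\ge\la x,\varphi_1\ra+(K^{-1}-CK^{-2})\|g\|_{L^2}^2\ge\la x,\varphi_1\ra+\frac1{2K}\|g\|_{L^2}^2,\\
\|\Phi_K(x)\|&\le\|S(\tau)x\|+C/K\le1+C/K .
\end{split}
\end{equation}
Suppose that $\theta(x)\ge K^{-6}$. If $\|S(\tau)x\|<2/K$, then $\theta(\Phi_K(x))\ge K^{-5}/(2+C)$. Otherwise, \eqref{O} with $\eta=\varphi_1$ gives $\|g\|_{L^2}\ge\|g\|_{L^1}\ge K^{-2}$, so $\theta(\Phi_K(x))\ge K^{-5}/4$. For large $K$, both cases yield $\theta(\Phi_K(x))\ge K^{-11/2}$.

Fix $K$ above all these thresholds, independently of $H$, and let $K_l=K^{(12/11)^l}$. By compactness, there is $n\ge1$ such that $\theta\ge K_n^{-6}$ on $H$. The map $\Phi=\Phi_{K_1}\circ\dots\circ\Phi_{K_n}$ is continuous on $H$. It is realized in time at most $\sum_{l\ge1}\tau(K_l)$, and $\theta(\Phi(x))\ge K^{-6}$.

Put $\Gamma(x)=\la\Phi(x),\varphi_1\ra$. The bounds on $\Gamma$ follow from \eqref{gain}, with $M_0=\prod_{l\ge1}(1+C/K_l)<\infty$. By Lemma \ref{wait}(a) with $\eps=\eps_0$, the state $\Phi(x)$ can be steered to $\Gamma(x)\varphi_1$ in a time independent of $x$ and $H$.
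\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}]
By Theorem \ref{teo1}(ii) with $\eps=\eps_0$, we reach a state $c\varphi_1$ with $c>0$ in a fixed time. By \eqref{first}, $c\le C\|u_0\|$. We then apply the constant control $p=s$ for one unit of time, and reach
\[
x_s=c\,e^{-(A_1+sB)}\varphi_1 ,
\]
which depends continuously on $s\in\RR$. The operator $A_1+sB$ is self-adjoint. Jensen's inequality for its spectral measure gives
\[
\la x_s,\varphi_1\ra\ge c\,e^{-s\la B\varphi_1,\varphi_1\ra}>0 .
\]
As $\la B\varphi_1,\varphi_1\ra\ne0$, there is $s_1$ with $\la x_{s_1},\varphi_1\ra\ge1$. Suppose that there is also $s_2$ with
\begin{equation}\label{s2}
M_0\|x_{s_2}\|\le1 .
\end{equation}
Apply Lemma \ref{cont} to the arc formed by the points $x_s$, with $s$ between $s_1$ and $s_2$. We have $\Gamma(x_{s_2})\le1\le\Gamma(x_{s_1})$, so $\Gamma(x_s)=1$ for some $s$. With this choice of $s$, we reach $\varphi_1$ in a total time independent of $u_0$.

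If $\la Bx,x\ra>0$ for all $x\ne0$, the least eigenvalue of $A_1+sB$ tends to $+\infty$ as $s\to+\infty$. Otherwise there would be unit vectors $y_n$, bounded in $V$, with $\la By_n,y_n\ra\to0$. A subsequence would converge in $X$ to a unit vector $y$ with $\la By,y\ra=0$, which is impossible. Hence $\|x_s\|\to0$, and \eqref{s2} can always be satisfied.

For general $B$, condition \eqref{s2} holds with $s_2=0$ if $c\le1/M_0$. If $c>1/M_0$, then $|\log c|\le C+\log^+\|u_0\|$. In that case we go directly from $c\varphi_1$ to $\varphi_1$ by Lemma \ref{wait}(b), with $\eps=\eps_0$.
\end{proof}

\begin{oss}
Under the assumptions of Theorem \ref{teo2}, let $\mathcal C$ be the closed convex cone of the data for which $\la u(t),\varphi_1\ra\le0$ for all times and all controls. The states that can be steered to $\psi_1$ in finite time are exactly those of $X\setminus\mathcal C$. Indeed, the theorem applies as soon as a trajectory enters the open half-space $\la u,\varphi_1\ra>0$.
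\end{oss}

\section{Applications}
In the five examples of \cite[Section 5]{acu1}, the operator $B$ is the multiplication by a bounded real function $\mu$, so it is symmetric. These examples cover Dirichlet and Neumann conditions, variable coefficients, radial data in a ball, and degenerate diffusion. Theorems \ref{teo1} and \ref{teo2} apply to all of them with no further assumption. The explicit potentials given there are positive almost everywhere, so for them the time in Theorem \ref{teo2} is uniform. In the examples below, $X=L^2(0,1)$.

\subsection{Transitions between eigenstates}
Consider
\[
u_t-u_{xx}+p(t)x^2u=0,\qquad u(t,0)=u(t,1)=0 .
\]
Here $\lambda_k=(k\pi)^2$ and $\varphi_k=\sqrt2\sin k\pi x$. The diagonal coefficients of $B$ are positive, and
\[
\la B\varphi_i,\varphi_k\ra=\frac{8(-1)^{i+k}\,ik}{\pi^2(k^2-i^2)^2}\qquad(i\ne k).
\]
Thus Theorem \ref{teo3} applies for every $j$. It follows that \emph{$\varphi_k$ can be steered to $\psi_j$ by a bounded control if and only if $j\le k$}. For $j\le k$, a positive multiple of $\psi_j$ is reached in a time independent of $k$.

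The necessity of $j\le k$ comes from Sturm's theorem, in the form given by Angenent \cite{ang}. For a nontrivial solution of $u_t=u_{xx}+W(t,x)u$, with $W$ bounded and Dirichlet conditions, the number of zeros of $u(t,\cdot)$ is finite and nonincreasing after the initial time. We apply this after extending the solution by $\psi_k$ for $t<0$.

Theorems \ref{teo1}--\ref{teo3} also apply if $-\partial_x^2$ is replaced by its spectral power of order $s>1/2$. Indeed, \eqref{gap} then holds with $a=1/(2s)$.

\subsection{Control in the diffusion coefficient or in the boundary condition}
For the problem
\[
u_t-\big((1+p(t)x^2)u_x\big)_x=0,\qquad u(t,0)=u(t,1)=0,
\]
we have $\la Bv,w\ra=\int_0^1x^2v'w'\,dx$. The diagonal coefficients are positive, and
\[
\la B\varphi_i,\varphi_k\ra=2(-1)^{i+k}ik\Big(\frac1{(k-i)^2}+\frac1{(k+i)^2}\Big)\qquad(i\ne k).
\]
For the problem
\[
u_t-u_{xx}=0,\qquad u_x(t,0)=0,\qquad u_x(t,1)+p(t)u(t,1)=0,
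\]
the operator $A$ is the Neumann Laplacian and $\la Bv,w\ra=v(1)w(1)$. Hence $|\la B\varphi_i,\varphi_k\ra|\ge1$.

In both cases, Theorems \ref{teo1} and \ref{teo3} apply for every $j$. These operators do not map $V$ into $X$, so they lie outside the framework of \cite{acu1,acu2,acu3}.

\subsection{A heat equation with a positive minimal time}
Let $\mu_0\ge0$ be a constant, and consider
\begin{equation}\label{ex}
u_t-u_{xx}+p(t)\big(\mu_0+(x-\tfrac12)_+^2\big)u=0,\qquad u_x(t,0)=u_x(t,1)=0 .
\end{equation}
Here $\psi_1\equiv1$, $\lambda_{k+1}=(k\pi)^2$ and $\la B\varphi_1,\varphi_1\ra>0$. For $k\ge1$,
\[
\Big|\int_{1/2}^1(x-\tfrac12)^2\cos k\pi x\,dx\Big|=\Big|\frac{(-1)^k}{(k\pi)^2}+\frac{2\sin(k\pi/2)}{(k\pi)^3}\Big|\ge\frac{1-2/\pi}{(k\pi)^2}.
\]
So Theorems \ref{teo1} and \ref{teo2} apply, as does \cite[Theorem 1.1]{acu1}. The operator $B$ is positive definite if $\mu_0>0$, and semidefinite if $\mu_0=0$. The following obstruction comes from positivity, as does the minimal time found by Loh\'eac, Tr\'elat and Zuazua \cite{ltz} for constrained boundary controls.

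\begin{prop}\label{sharp}
Consider \eqref{ex} with arbitrary controls $p\in L^2(0,T)$.
\begin{itemize}
\item[(a)] There are $C,\nu>0$ such that, if $0<\delta\le1$ and $u_0=1+\delta\cos\pi x$ is steered to a constant in time $T$, then $\delta\le Ce^{-\nu/T}$.
\item[(b)] If $\mu_0=0$ and the constant $u_0=R>1$ is steered to $1$ in time $T$, then $T\ge\pi^{-2}\log R$.
\end{itemize}
\end{prop}
\begin{proof}
In (a) we may also suppose that $\mu_0=0$, after multiplying $u$ by $\exp(\mu_0\int_0^tp)$. In both cases $u\ge0$, as one sees by testing the equation with the negative part of $u$. The even extension of $u$ solves the free heat equation on $(-\frac12,\frac12)$. Hence $I(t)=\int_{-1/2}^{1/2}u(t,x)\cos\pi x\,dx$ satisfies
\[
I'(t)=-\pi^2I(t)+2\pi u(t,\tfrac12)\ge-\pi^2I(t).
\]
Thus $I(t)\le e^{\pi^2T}I(T)$ on $[0,T]$. Taking $t=0$ proves (b).

For (a), it is enough to consider small $T$. Let $u(T)\equiv\ell\ge0$. The bound on $I$ gives $\|u(t)\|_{L^1(-2/5,2/5)}\le C\ell$ on $[0,T]$. Put
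\[
w=u-1-\delta e^{-\pi^2t}\cos\pi x,
\]
and choose $\chi\in C_c^\infty(-\frac25,\frac25)$ equal to $1$ on $[-\frac13,\frac13]$. On the real line,
\[
(\partial_t-\partial_x^2)(\chi w)=\chi''w-2(\chi'w)_x,\qquad(\chi w)(0)=0 .
\]
At distance at least $1/12$ from the origin and at times in $(0,T]$, the Gaussian kernel and its space derivative are bounded by $Ce^{-\nu/T}$. Duhamel's formula therefore gives
\[
|w(T,x)|\le Ce^{-\nu/T}(1+\ell)\qquad(|x|\le\tfrac14).
\]
At $x=0$, this implies $\ell\le3$ for small $T$. Consequently,
\[
\delta e^{-\pi^2T}\big(1-\cos\tfrac\pi4\big)=w(T,\tfrac14)-w(T,0)\le Ce^{-\nu/T}.\qedhere
\]
\end{proof}

For \eqref{ex}, the largest ball around $\varphi_1$ that can be steered to $\RR\varphi_1$ in time $T$ is thus exponentially small as $T\to0$. By Theorem \ref{teo1}, it becomes the whole space after a finite time.

\end{document}
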